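\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\G}{\mathbf{G}}
\newcommand{\FER}{\mathrm{FER}}

\begin{document}
\title{A Short Proof of the Coding Theorem for Systematic Bernoulli Generator Matrix Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Meng and Ma showed that systematic Bernoulli generator matrix (BGM) codes of any fixed density $0<\rho\le 1/2$ achieve the capacity of binary-input output-symmetric (BIOS) memoryless channels in frame-error rate (FER) under maximum likelihood decoding. We give a short, self-contained proof. It bounds the error probability of one message bit by averaging over the corresponding row of the generator matrix, with all other rows fixed. It needs no list decoding, no weight distribution, and no distinction between light and heavy messages. Its one tool is Bonami's inequality, whose few lines of proof are included. For $k$ uniform message bits, length $n$ and rate $R=k/n$, we find that the ensemble average FER is at most $k\,2^{-n[E_0(\gamma)-\gamma R]}$ for all $0\le\gamma\le\rho/(1-\rho)$, where $E_0$ is Gallager's function. The same argument covers Bernoulli parity-check (BPC) codes, and densities that vanish more slowly than $(\log k)/k$.
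\end{abstract}

\begin{IEEEkeywords}
Bernoulli generator matrix (BGM) codes, coding theorem, error exponent, hypercontractivity, low density generator matrix (LDGM) codes, systematic codes
\end{IEEEkeywords}

\section{Introduction}

It has been known since Elias~\cite{Elias} that random linear codes achieve the capacity of the binary symmetric channel (BSC). The textbook proof~\cite[Section~6.2]{Gallager} rests on the pairwise independence of the codewords of a random coset code. This property is lost when the generator matrix is sparse, because a message of low weight then tends to produce a codeword of low weight. Kakhaki \emph{et al.}~\cite{Kakhaki} nevertheless proved that non-systematic generator matrices with independent Bernoulli entries of any fixed density achieve the capacity of the BSC.

The systematic version of this ensemble, the Bernoulli generator matrix (BGM) code ensemble, was shown in~\cite{Ma2016,Cai} to achieve the capacity of binary-input output-symmetric (BIOS) memoryless channels in bit-error rate. The corresponding statement for the frame-error rate (FER) is the main theorem of Wang, Meng and Ma~\cite[Theorem~2]{WMM}; see~\cite{MWZ,WZM} for earlier versions. Their proof builds a list of candidates from the noisy systematic bits and partitions it by Hamming weight. A separate ``partial error exponent'' handles each weight below a cutoff, and a comparison with the uniform distribution handles the remaining weights. The proofs in~\cite{Kakhaki,Cai,WZM} also compute the distribution of the coded bits for each message weight and then separate light messages from heavy ones. A similar separation is customary for low density parity-check codes~\cite{MB}.

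In this paper, we avoid the separation by working with one row at a time. Changing the $i$-th message bit from $0$ to $1$ shifts the parity-check vector by the $i$-th row of the matrix. That row is a Bernoulli vector independent of the other rows, and Bonami's inequality~\cite{Bonami,Beckner} says precisely how much two functions can overlap after such a shift. Our contributions, for uniform messages, maximum likelihood decoding (MLD) and densities $0<\rho\le1/2$, are the following.
\begin{itemize}
\item[1)] \textbf{A Short Proof for BGM Codes:} We prove \cite[Theorem~2]{WMM}, including the exponential decay of the ensemble average FER that its original proof provides. The argument has no cases and treats every message bit alike.
\item[2)] \textbf{The Same Proof for BPC Codes:} The coding theorem for Bernoulli parity-check (BPC) codes~\cite[Theorem~3]{WMM} follows by making one channel noiseless.
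\item[3)] \textbf{A Finite Length Bound:} Both theorems come from one explicit bound. It is Gallager's random coding bound, multiplied by the message length $k$ and with its parameter restricted to $[0,\rho/(1-\rho)]$. It also allows $\rho$ to vanish, provided that $k\rho/\log k\to\infty$.
\end{itemize}

The ingredients are classical. The two lemmas below are due to Gallager and Bonami, and we reprove them only to keep the paper self-contained. Exposing one row while fixing the others is a familiar device for random matrices, where it is combined with Odlyzko's bound on the probability that a random vector lies in a given subspace~\cite{Odlyzko}. Inequalities of hypercontractive type have been applied to structured codes, such as Reed--Muller codes, by Samorodnitsky~\cite{Sam} and by Pfister and Reeves~\cite{PR}. We are not aware of an earlier application in which the noise in the inequality is a random row of the generator matrix.

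Section~\ref{sec2} sets up the model and Section~\ref{sec3} states the results. The proofs are in Section~\ref{sec4}, and Section~\ref{sec5} concludes.

Throughout, $\F$ is the binary field, vectors are bold row vectors, $\E$ is expectation, and $\log$ has base $2$. For $f:\F^m\to[0,\infty)$ and $q\ge1$, we write $\|f\|_q=\big(2^{-m}\sum_{\bm x}f(\bm x)^q\big)^{1/q}$.

\section{The Framework}\label{sec2}

\subsection{Problem Statement}

A BIOS channel has input alphabet $\F$ and a transition law satisfying $P(y|1)=P(\pi(y)|0)$ for an involution $\pi$ of its output alphabet. All channels are memoryless. For a continuous alphabet, $P$ is a density with respect to a $\pi$-invariant measure, and sums over outputs are read as integrals. The capacity $C$ is the mutual information under a uniform input.

We use the two-channel model of~\cite{WMM}. The message $\bm U$ is uniform on $\F^k$, and $\G$ is a binary $k\times m$ matrix known to the receiver. The message passes through a BIOS channel $P_1$ with output $\bm V$. The parity-check vector $\bm U\G$ passes independently through a BIOS channel $P_2$ with output $\bm Y$. We denote by $\FER(\G)$ the probability that MLD fails to recover $\bm U$ from $(\bm V,\bm Y)$, and by $S(\G)$ the fraction of entries of $\G$ that equal one.

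\subsection{Code Ensembles}

From now on, the entries of $\G$ are independent, and each equals one with probability $\rho$, where $0<\rho\le1/2$.

\emph{Systematic BGM code ensemble:} The generator matrix is $[\mathbf I~\G]$, and $P_1=P_2$. The length is $n=k+m$ and the rate is $R=k/n$.

\emph{BPC code ensemble:} The code is $\{\bm u\in\F^k:\bm u\G=\bm 0\}$, used over $P_1$. The length is $n=k$ and the design rate is $R=(k-m)/k$. As noted in~\cite{WMM}, its MLD error rate is $\FER(\G)$ with $P_2$ noiseless. Indeed, given $\bm U\G$, the message is uniform on a coset of the code, and by the symmetry of $P_1$ all cosets have the same error rate.

\subsection{Gallager's Function}

For a BIOS channel $P$ and $0\le\gamma\le1$, let
\begin{equation}\label{eq:E0}
\alpha=\frac1{1+\gamma},\qquad
\phi(y)=\frac{P(y|0)^\alpha+P(y|1)^\alpha}{2},\qquad
E_0(\gamma)=-\log\sum_y\phi(y)^{1+\gamma}.
\end{equation}
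For $P_1$ and $P_2$, these functions are written $\phi_1,E_1$ and $\phi_2,E_2$. A noiseless channel has $E_0(\gamma)=\gamma$.

\section{Main Results}\label{sec3}

\subsection{Coding Theorem for Systematic BGM Codes}

\begin{theorem}\label{thm:BGM}
Consider the systematic BGM code ensemble over a BIOS channel of capacity $C$. Fix $0<\delta<C$ and $0<\rho\le1/2$, and let $m=\lfloor k(1-C+\delta)/(C-\delta)\rfloor$, so that $R\ge C-\delta$. Then $\E[\FER(\G)]$ tends to zero exponentially in $k$. For any $\epsilon,\eta>0$,
\begin{equation}\label{eq:whp}
\Pr\{\FER(\G)\le\epsilon\ \text{ and }\ S(\G)<\rho+\eta\}\to1\qquad(k\to\infty).
\end{equation}
In particular, a matrix with both properties exists for every sufficiently large $k$.

If instead $\rho\in(0,1/2]$ varies with $k$ and $k\rho/\log k\to\infty$, then $\E[\FER(\G)]\to0$ and \eqref{eq:whp} still hold.
\end{theorem}

The existence assertion for fixed $\rho$ is \cite[Theorem~2]{WMM}.

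\subsection{Coding Theorem for BPC Codes}

\begin{theorem}\label{thm:BPC}
Under the same assumptions on the channel, $\delta$ and $\rho$, the conclusions of Theorem~\ref{thm:BGM} hold for the BPC code ensemble with $m=\lfloor k(1-C+\delta)\rfloor$, whose design rate is at least $C-\delta$.
\end{theorem}

\subsection{Performance at Finite Length}

\begin{theorem}\label{thm:bound}
For any BIOS channels $P_1,P_2$, any $k,m\ge1$, any $0<\rho\le1/2$ and any $0\le\gamma\le\rho/(1-\rho)$,
\begin{equation}\label{eq:bound}
\E[\FER(\G)]\le k\,2^{\,k\gamma-kE_1(\gamma)-mE_2(\gamma)}.
\end{equation}
\end{theorem}

Let $E_0$ be the function~\eqref{eq:E0} of the channel over which the code is used. The BGM ensemble has $E_1=E_2=E_0$, while the BPC ensemble has $E_1=E_0$ and $E_2(\gamma)=\gamma$. With $n$ and $R$ as in Section~\ref{sec2}, the bound therefore reads in both cases
\begin{equation}\label{eq:gallager}
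\E[\FER(\G)]\le k\,2^{-n[E_0(\gamma)-\gamma R]},\qquad 0\le\gamma\le\frac{\rho}{1-\rho}.
\end{equation}

\section{Proof of the Coding Theorems}\label{sec4}

\subsection{Two Classical Lemmas}

\begin{lemma}[Gallager {\cite[Section~5.6]{Gallager}}]\label{lem:slope}
For a BIOS channel of capacity $C$, we have $E_0(\gamma)/\gamma\to C$ as $\gamma\downarrow0$.
\end{lemma}

The Appendix recalls this differentiation, in a form that covers continuous outputs. The proof of the next lemma is the standard one; see~\cite[Sections~9.3--9.4]{OD}.

\begin{lemma}[Bonami~\cite{Bonami}]\label{lem:bonami}
Let $\bm W$ be uniform on $\F^m$. Let $\bm Z$ be independent of $\bm W$, with independent components that equal one with probability $\rho\le1/2$. If $2-2\rho\le q\le2$, then all $f,h:\F^m\to[0,\infty)$ satisfy
\begin{equation*}
\E[f(\bm W)h(\bm W+\bm Z)]\le\|f\|_q\|h\|_q.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
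Let $m=1$. We may assume that neither function is identically zero, and rescale so that $f(x)=1+(-1)^xs$ and $h(x)=1+(-1)^xt$ with $|s|,|t|\le1$. Since $0\le1-2\rho\le q-1$, the Cauchy--Schwarz inequality gives
\begin{equation*}
\E[f(W)h(W+Z)]=1+(1-2\rho)st\le\sqrt{1+(q-1)s^2}\,\sqrt{1+(q-1)t^2}.
\end{equation*}
The first square root is at most $\|f\|_q$, because
\begin{equation*}
\|f\|_q^q=\sum_{\ell\ge0}\binom{q}{2\ell}s^{2\ell}\ge1+\frac q2(q-1)s^2\ge\big(1+(q-1)s^2\big)^{q/2}.
\end{equation*}
Here we used $\binom q{2\ell}\ge0$ for $1\le q\le2$, and then Bernoulli's inequality. Likewise, the second square root is at most $\|h\|_q$.

For $m>1$, put $\tilde f(x)=\|f(\cdot,x)\|_q$ and $\tilde h(x)=\|h(\cdot,x)\|_q$, where $x$ is the last coordinate. Condition on $(W_m,Z_m)$ and apply the case $m-1$, then apply the case $1$:
\begin{equation*}
\E[f(\bm W)h(\bm W+\bm Z)]\le\E[\tilde f(W_m)\tilde h(W_m+Z_m)]\le\|\tilde f\|_q\|\tilde h\|_q=\|f\|_q\|h\|_q.
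\end{equation*}
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:bound}}

Let $p_i$ be the error probability of the maximum a posteriori estimate of $U_i$, given the matrix $\G$. MLD minimizes the FER for a uniform message, so it is at least as good as estimating each bit separately. Hence $\FER(\G)\le p_1+\dots+p_k$.

Fix $i$. Let $\bm Z$ be the $i$-th row of $\G$, and let $\G'$ be $\G$ with this row set to zero, so that $\bm u\G=\bm u\G'+u_i\bm Z$. Condition on $\G'$, which is independent of $\bm Z$. For each output $(\bm v,\bm y)$, define two functions on $\F^m$ by
\begin{equation*}
F_b(\bm x)=\sum_{\bm u:\,u_i=b}P_1(\bm v|\bm u)\,P_2(\bm y|\bm u\G'+\bm x),\qquad b\in\F.
\end{equation*}
They do not depend on $\bm Z$. The joint probability of $U_i=b$ and $(\bm v,\bm y)$ is $2^{-k}F_b(b\bm Z)$. Therefore, for every $\bm x\in\F^m$,
\begin{equation}\label{eq:shift}
p_i=2^{-k}\sum_{\bm v,\bm y}\min\{F_0(\bm 0),F_1(\bm Z)\}
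=2^{-k}\sum_{\bm v,\bm y}\min\{F_0(\bm x),F_1(\bm x+\bm Z)\}.
\end{equation}
The second equality is the change of variables that applies $\pi$ to each $y_j$ with $x_j=1$. By the symmetry of $P_2$, it replaces $F_b(\cdot)$ by $F_b(\cdot+\bm x)$.

Let $\bm W$ be uniform on $\F^m$ and independent of $\G$, and let $\alpha=1/(1+\gamma)$. We have $(\sum a_\ell)^\alpha\le\sum a_\ell^\alpha$ for nonnegative $a_\ell$, and $\bm u\G'+\bm W$ is uniform for every $\bm u$. Hence, for both values of $b$,
\begin{equation}\label{eq:norm}
\E[F_b(\bm W)^\alpha]\le\sum_{\bm u\in\F^k}P_1(\bm v|\bm u)^\alpha\,\E[P_2(\bm y|\bm W)^\alpha]
=2^k\prod_{\ell=1}^k\phi_1(v_\ell)\prod_{j=1}^m\phi_2(y_j).
\end{equation}

The condition $0\le\gamma\le\rho/(1-\rho)$ says exactly that $2-2\rho\le2\alpha\le2$, so Lemma~\ref{lem:bonami} applies to $\sqrt{F_0}$ and $\sqrt{F_1}$ with $q=2\alpha$. Take $\bm x=\bm W$ in~\eqref{eq:shift}, bound the minimum by the geometric mean, and average over $\bm W$ and $\bm Z$:
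\begin{align*}
\E[p_i\,|\,\G']
&\le2^{-k}\sum_{\bm v,\bm y}\E\Big[\sqrt{F_0(\bm W)F_1(\bm W+\bm Z)}\Big]\\
&\overset{(*)}{\le}2^{-k}\sum_{\bm v,\bm y}\Big(\E[F_0(\bm W)^\alpha]\;\E[F_1(\bm W)^\alpha]\Big)^{(1+\gamma)/2}\\
&\overset{(**)}{\le}2^{k\gamma}\Big(\sum_v\phi_1(v)^{1+\gamma}\Big)^k\Big(\sum_y\phi_2(y)^{1+\gamma}\Big)^m
=2^{\,k\gamma-kE_1(\gamma)-mE_2(\gamma)}.
\end{align*}
Step $(*)$ is Lemma~\ref{lem:bonami}, and step $(**)$ is~\eqref{eq:norm}. Averaging over $\G'$ and summing over $i$ gives~\eqref{eq:bound}.\hfill$\blacksquare$

\subsection{Proof of Theorems~\ref{thm:BGM} and~\ref{thm:BPC}}

In both theorems $R\to C-\delta$, so $R\le C-3\delta/4$ for large $k$. By Lemma~\ref{lem:slope}, there is a $\gamma_0>0$ such that $E_0(\gamma)\ge\gamma(C-\delta/4)$ for $0\le\gamma\le\gamma_0$. Take $\gamma=\min\{\rho,\gamma_0\}$ in~\eqref{eq:gallager}. Since $n\ge k$, we obtain for large $k$
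\begin{equation*}
\E[\FER(\G)]\le k\,2^{-k\gamma\delta/2}.
\end{equation*}
This decays exponentially for fixed $\rho$, and tends to zero whenever $k\rho/\log k\to\infty$. Finally, the inequalities of Markov and Chebyshev give
\begin{equation*}
\Pr\{\FER(\G)>\epsilon\}+\Pr\{S(\G)\ge\rho+\eta\}\le\frac{\E[\FER(\G)]}{\epsilon}+\frac1{4km\eta^2}\to0,
\end{equation*}
which proves~\eqref{eq:whp}.\hfill$\blacksquare$

\medskip
\textbf{Remarks:}
\begin{itemize}
\item The bound on $\E[p_i\,|\,\G']$ holds for every $\G'$, even one that generates a poor code. Each message bit is thus protected by the randomness of its own row alone. This is why no information about the weights of the codewords is needed.
\item The density enters only through the range of $\gamma$. Capacity is the slope of $E_0$ at zero, so every positive density reaches it. Moreover, \eqref{eq:gallager} attains the random coding exponent $\max_{0\le\gamma\le1}[E_0(\gamma)-\gamma R]$ whenever a maximizer lies in $[0,\rho/(1-\rho)]$. For $\rho=1/2$, this is the case at all rates.
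\item If $P_1$ erases every bit, then $E_1=0$. In this case \eqref{eq:bound} bounds the FER of the non-systematic ensemble of~\cite{Kakhaki} by $k\,2^{-m[E_2(\gamma)-\gamma k/m]}$, over any BIOS channel $P_2$.
\end{itemize}

\section{Conclusions}\label{sec5}

The coding theorems for systematic BGM codes and BPC codes over BIOS memoryless channels, under MLD, follow from one application of Bonami's inequality to each row of the random matrix. This step takes the place of the list decoder, the partial error exponents and the partition by weight in~\cite{WMM}. What remains is Gallager's bound with a factor $k$ and a shorter range for its parameter.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:slope}}

Let $Q(y)=\frac12[P(y|0)+P(y|1)]$. Where $Q(y)>0$, put $w_x(y)=P(y|x)/Q(y)$, so that $w_0+w_1=2$. Then
\begin{equation*}
2^{-E_0(\gamma)}=\sum_yQ(y)\left[\frac{w_0(y)^{1/(1+\gamma)}+w_1(y)^{1/(1+\gamma)}}2\right]^{1+\gamma}.
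\end{equation*}
The bracket lies in $[1/2,1]$, and $w^\alpha\ln w$ is bounded for $0\le w\le2$ and $1/2\le\alpha\le1$ (with value $0$ at $w=0$). Hence the factor multiplying $Q(y)$ has a derivative in $\gamma$ that is bounded uniformly in $y$ and $\gamma\in[0,1]$, and we may differentiate under the sum or integral. At $\gamma=0$ this factor equals $1$. Its derivative there is $-\frac12\sum_xw_x\ln w_x$, whose mean under $Q$ is $-C\ln2$. Thus $2^{-E_0(\gamma)}=1-\gamma C\ln2+o(\gamma)$, which proves the lemma.\hfill$\blacksquare$

\end{document}
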